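\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round, authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\PKr}{\mathrm{PK}^{(r)}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Neutral Coalescent for the Pitman Sampling Formula\\ and the Poisson-Kingman Class}
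\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kingman's genealogical derivation of the Ewens sampling formula is extended to the two-parameter formula of Pitman. For every sample size, that formula is exactly the law of the allelic partition of Kingman's coalescent, with a constant mutation rate, in a population that grows according to an explicit random history. Every Gibbs partition of index $\alpha\in[0,1)$ also comes from a growing population. More generally, the Poisson-Kingman and negative binomial models built on a L\'evy density $\rho$ all have a neutral genealogy of this kind if and only if $\rho$ is completely monotone. They all come from growing populations if and only if $x\rho(x)$ is completely monotone. The truncated stable model $\PD_\alpha^{(r)}$ has no such genealogy for any $\alpha$ and $r$, even if the coalescence times are allowed an arbitrary joint law. We give a scheme for simulating the trees and find the age order of the alleles in a sample.

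\medskip\noindent{\small{\bf Keywords:} coalescent; variable population size; Pitman sampling formula; Poisson-Kingman partition; negative binomial process; complete monotonicity.}
\end{abstract}

\section{Introduction}\label{Intro}

\citet{Kingman1982} explained the sampling formula of \citet{Ewens1972} by a genealogy. It is the law of the allelic partition when neutral mutations fall at a constant rate on the coalescent tree of a population of constant size. The two-parameter formula of \citet{Pitman1995} and the Poisson-Kingman partitions \citep{Kingman1975,Pitman2003} generalise the Ewens formula and are standard models for species sampling, but they were not derived from a genealogy. \citet{GMS2024} found the prediction rule for a negative binomial extension $\PKr(\rho)$ of this class, with the aim of constructing trees and coalescents from samples. They wrote down a backward process with an unspecified total rate, and left its coalescent structure and biological meaning open. Behind their proposal lies the question of whether these partitions can be produced by neutral mutations on a genealogical tree at all.

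For the Pitman formula with $\alpha>0$, the neutral results we know of are either negative or asymptotic. No $\Lambda$-coalescent produces it (\citealp{Mohle2007}; \citealp{DGP2007}; see also \citealp{AMO2026} on Gibbs structure in that class). Beta coalescents \citep{BBL2014} and deterministic power law growth \citep{Schweinsberg2010} reproduce its limiting proportions of rare alleles, but not the formula itself. Some population models do yield the formula exactly \citep{FengHoppe1998,Petrov2009,CDERS2017,FengSun2026}, and Petrov's diffusion has a dual death process \citep{GRSZ}. In those models the rates experienced by an individual depend on the allele frequencies or on the number of alleles present. For neutral populations of varying size, sampling probabilities are available through recursions and multiple integrals \citep{GT1994,GL2005}.

We show here that Kingman's coalescent with a constant mutation rate suffices, provided the population size follows a suitable random history. Section \ref{hist} constructs this history from a one-dimensional diffusion. Section \ref{char} determines exactly which L\'evy densities can be treated in this way, and shows that the model $\PD_\alpha^{(r)}$ singled out by \citet{GMS2024} is not among the neutral ones. Section \ref{tree} gives the resulting trees and allele ages. Proofs are in the Appendix.

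Two of our tools are borrowed. One is the principle that a branching diffusion conditioned on its total mass is a time-inhomogeneous Fleming-Viot process \citep{EM1991,Perkins1992}; \citet{Shiga1990} made the related connection between branching with immigration and the Fleming-Viot process. The other is the combinatorial description of lines of descent due to \citet{GL2005}. We prove the versions we need. The new ingredients are the identification of the Bernstein measure of $\rho$ with a population size, and a converse which recovers that measure from the sampling probabilities of pairs of alleles.

\subsection{The setup}\label{TS}

Time is measured backwards from the present. Each line of descent mutates at rate $1/2$, and each mutation creates a new allele. Two sampled genes are in the same block of the \emph{allelic partition} when they share their most recent mutation. We attach an infinite branch above the root, so that every gene has such a mutation. If the population has scaled size $N(u)$ at time $u$, each pair of lines merges at rate $1/N(u)$. The choice $N\equiv\theta$ gives the Ewens formula with parameter $\theta$. It is convenient to describe the population size by the associated change of time.

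\begin{definition}\label{d1}
A \emph{history} is a right-continuous nondecreasing function $U:(0,\infty)\to[0,\infty]$. The tree with history $U$ is obtained from Kingman's coalescent, run with rate $1$ per pair, by moving each node from depth $\tau$ to depth $U(\tau)$. The leaves stay at depth $0$. A history is \emph{growing} if $U$ is concave or identically infinite.
\end{definition}

When $U$ is absolutely continuous and $U(0+)=0$, the population size at time $u=U(\tau)$ is $N(u)=U'(\tau)$. Concavity then says that the population never shrinks as time runs forwards. Flat stretches of $U$ are instantaneous bottlenecks, and jumps are periods without coalescence.

A wider class is formed by the \emph{general coalescent trees} of \citet{GT1998}. These are binary trees on $n$ leaves whose ordered node depths have an arbitrary joint law on $[0,\infty]^{n-1}$. At each node a uniformly chosen pair of lines merges, independently of the depths.

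\begin{definition}\label{d2}
An exchangeable partition of $\mathbb N$ is \emph{neutral} if it has the law of the allelic partition of a tree with a random history, the history being independent of the underlying Kingman coalescent. It is \emph{neutral with growth} if this history can be chosen to be growing almost surely. It is \emph{weakly neutral} if, for each $n$, its restriction to $\{1,\dots,n\}$ has the law of the allelic partition of some general coalescent tree.
\end{definition}

Each of these three properties implies the next in the order: neutral with growth, neutral, weakly neutral. We write $K_n$ for the number of blocks in a sample of size $n$. The exchangeable partition probability function (EPPF) $p(\bfn)$ is the probability of a specified partition with block sizes $\bfn=(n_1,\dots,n_k)$, where $n=\sum_i n_i$.

\subsection{Distributions on the infinite simplex: $\PK(\rho,w)$ and $\PKr(\rho)$}

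Throughout, $\rho$ is a L\'evy density on $(0,\infty)$ with
\begin{equation}\label{levy}
\int_0^\infty\rho(x)\,\rmd x=\infty,\qquad \int_0^\infty(1\wedge x)\rho(x)\,\rmd x<\infty ,
\end{equation}
and we put
\[
\psi(v)=\int_0^\infty(1-e^{-vx})\rho(x)\,\rmd x,\qquad \pi_j(v)=\int_0^\infty x^je^{-vx}\rho(x)\,\rmd x .
\]
Let $(J_i)$ be the points of a Poisson process with intensity $\rho$, and let $T=\sum_iJ_i$. The law of the ranked frequencies $J_i/T$ is $\PK(\rho)$. Given $w\ge0$ with $\EE w(T)=1$, reweighting by $w(T)$ gives $\PK(\rho,w)$. Replacing $\rho$ by $\Gamma_r\rho$, where $\Gamma_r$ is an independent Gamma$(r,1)$ variable, gives $\PKr(\rho)$ \citep{IpsenMaller2017}. We use the same names for the partitions obtained by sampling from these frequencies.

By the Mecke formula the EPPF of $\PK(\rho,w)$ is
\begin{equation}\label{eppfw}
p(\bfn)=\int_{(0,\infty)^k}\EE\Big[\frac{w(T+|x|)}{(T+|x|)^{n}}\Big]\prod_{i=1}^kx_i^{n_i}\rho(x_i)\,\rmd x_i,\qquad |x|=\sum_ix_i .
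\end{equation}
With $r^{[k]}=\Gamma(r+k)/\Gamma(r)$, the EPPF of $\PKr(\rho)$ is
\begin{equation}\label{eppfr}
p_r(\bfn)=\frac{r^{[k]}}{\Gamma(n)}\int_0^\infty\frac{v^{n-1}}{(1+\psi(v))^{r+k}}\prod_{i=1}^k\pi_{n_i}(v)\,\rmd v
\end{equation}
\citep[Section 2, where $\psi$ denotes our $1+\psi$]{GMS2024}. For $0<\alpha<1$ let
\[
\rho_\alpha(x)=\frac{\alpha\,x^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad \rho_G(x)=e^{-x}\rho_\alpha(x),\qquad \rho_R(x)=\alpha x^{-1-\alpha}\one_{\{x\le1\}} .
\]
The partition $\PD(\alpha,\theta)$, $\theta>-\alpha$, is given by the Pitman sampling formula
\begin{equation}\label{psf}
p(\bfn)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)^{[n-1]}}\prod_{i=1}^k(1-\alpha)^{[n_i-1]} .
\end{equation}
It equals $\PK(\rho_\alpha,w)$ with $w(T)\propto T^{-\theta}$, and for $\theta>0$ it also equals $\PK^{(\theta/\alpha)}(\rho_G)$ \citep[Propositions 14 and 21]{PY1997}. A \emph{Gibbs partition of index} $\alpha$ is one whose EPPF has the form $V_{n,k}\prod_i(1-\alpha)^{[n_i-1]}$. Finally, $\PD_\alpha^{(r)}=\PKr(\rho_R)$.

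\section{Population Histories for $\PK(\rho,w)$ and $\PKr(\rho)$}\label{hist}

Suppose that for some measurable $h\ge0$,
\begin{equation}\label{rep}
\rho(x)=\int_0^\infty t^{-2}e^{-x/t}\,h(t)\,\rmd t=\int_0^\infty e^{-bx}h(1/b)\,\rmd b .
\end{equation}
Condition \eqref{levy} becomes $\int h(t)t^{-1}\rmd t=\infty$ and $\int h(t)(1+t)^{-1}\rmd t<\infty$. The function $h$ can be taken nonincreasing exactly when $x\rho(x)$ is completely monotone, because $x\rho(x)$ is then the Laplace transform of the measure with distribution function $b\mapsto h(1/b)$.

Let $Q$ be the excursion measure of the Feller diffusion $\rmd Y=\sqrt{2Y}\,\rmd B$, normalised to have entrance law $Q(e(t)\in\rmd x)=t^{-2}e^{-x/t}\rmd x$, $x>0$. Take a Poisson process of pairs $(t_i,e_i)$ with intensity $h(t)\rmd t\,Q(\rmd e)$. We regard $(t_i,e_i)$ as a family founded at time $-t_i$ and labelled by $t_i$. For $s\le0$ put
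\begin{equation}\label{X}
X_s=\sum_{i:\,t_i>-s}e_i(s+t_i)\,\delta_{t_i},\qquad Z_s=X_s\big((0,\infty)\big).
\end{equation}
By \eqref{rep}, the masses of the atoms of $X_0$ form a Poisson process with intensity $\rho$, and $Z_0=T$. The total mass has a continuous version, which satisfies
\begin{equation}\label{Z}
\rmd Z_s=h(-s)\,\rmd s+\sqrt{2Z_s}\,\rmd B_s .
\end{equation}
Let $\sigma=\inf\{t>0:Z_{-t}=0\}\in(0,\infty]$. For $t<\sigma$ define two clocks and a history by
\begin{equation}\label{clocks}
\tau(t)=\int_0^t\frac{2\,\rmd y}{Z_{-y}},\qquad u(t)=\int_0^t\frac{2h(y)\,\rmd y}{Z_{-y}},\qquad U(\tau(t))=u(t),
\end{equation}
with $U=\infty$ from $\tau(\sigma-)$ onwards if that value is finite. Thus the population size is
\begin{equation}\label{size}
N(u(t))=h(t).
\end{equation}
The population passes through the sizes prescribed by $h$, at a random speed determined by $Z$.

Given $Z$, draw a tree with history $U$ and place mutations on it. On the $t$ scale, each pair of lines merges at rate $2/Z_{-t}$ and each line mutates at rate $h(t)/Z_{-t}$. Let $\zeta_j$ be the time, on that scale, of the most recent mutation of gene $j$. Our first main result is the following.

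\begin{theorem}\label{main}
Let $\rho$ satisfy \eqref{levy} and \eqref{rep}.
\begin{enumerate}[\rm (i)]
\item Almost surely $u(\sigma-)=\infty$. Conditionally on $Z$, the vector $(\zeta_1,\dots,\zeta_n)$ has the same law as a sample of size $n$ from the random probability measure $X_0/Z_0$.
\item The allelic partition is $\PK(\rho)$. If the law of $Z$ is reweighted by $w(Z_0)$, it is $\PK(\rho,w)$. If $h$ is replaced by $\Gamma_rh$, it is $\PKr(\rho)$.
\item If $h$ is nonincreasing, then $\tau(\sigma-)=\infty$ and $U$ is finite and concave.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{pitman}
Let $0<\alpha<1$ and $c_\alpha=\sin(\pi\alpha)/\pi$.
\begin{enumerate}[\rm (i)]
\item For $\theta>0$, the allelic partition obeys the Pitman formula \eqref{psf} when
\begin{equation}\label{hPD}
h(t)=\Gamma_{\theta/\alpha}\,c_\alpha\Big(\frac{1-t}{t}\Big)^{\alpha}\one_{\{t<1\}} .
\end{equation}
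For every $\theta>-\alpha$ it obeys \eqref{psf} when $h(t)=c_\alpha t^{-\alpha}$ and the law of $Z$ is reweighted in proportion to $Z_0^{-\theta}$.
\item In both cases the population is growing. With $S=\lim_n K_n/n^\alpha$, almost surely
\begin{equation}\label{growth}
N(u)\sim(c_\alpha S)^{1/(1-\alpha)}\Big(\frac{2}{(1-\alpha)u}\Big)^{\alpha/(1-\alpha)},\qquad u\downarrow0 .
\end{equation}
\item No deterministic history produces \eqref{psf}.
\item Every Gibbs partition with index in $[0,1)$ is neutral with growth.
\end{enumerate}
\end{corollary}

\begin{remark}
(i) For $\rho(x)=\theta x^{-1}e^{-x}$ we have $h=\theta\one_{(0,1)}$. Then \eqref{size} is constant whatever the path of $Z$, and Theorem \ref{main} reduces to Kingman's theorem.

(ii) Formula \eqref{growth} gives the parameters a demographic meaning. The index $\alpha$ fixes the exponent of recent growth, and the $\alpha$-diversity $S$ fixes its amplitude. The exponent agrees with that in the deterministic model of \citet{Schweinsberg2010}. The case $\alpha=1/2$ is hyperbolic growth. In $\PKr(\rho)$, the gamma variable multiplies all the sizes through which the population passes.

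(iii) The Pitman formula appears after averaging over histories. By Corollary \ref{pitman}(iii) this averaging cannot be avoided.
\end{remark}

\section{Characterising the Neutral Models}\label{char}

The restriction to Laplace transforms in \eqref{rep} turns out to be necessary, even among general coalescent trees. In the next theorem, densities that agree almost everywhere are identified.

\begin{theorem}\label{iff}
Let $\rho$ satisfy \eqref{levy}.

\smallskip\noindent{\rm (i)} The following are equivalent.
\begin{enumerate}[\rm (a)]
\item $\rho$ is completely monotone.
\item $\PKr(\rho)$ is neutral for every $r>0$.
\item $\PK(\rho,w)$ is neutral for every $w$.
\item $\PKr(\rho)$ is weakly neutral for an unbounded set of values of $r$.
\item $\PK(\rho,w)$ is weakly neutral for every $w$.
\end{enumerate}
If $\bar\rho(x)=\int_x^\infty\rho(y)\rmd y$ is regularly varying at $0$ with index $-\alpha\in(-1,0)$, they are also equivalent to
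\begin{enumerate}[\rm (a)]\setcounter{enumi}{5}
\item $\PK(\rho)$ is neutral.
\end{enumerate}

\noindent{\rm (ii)} The same equivalences hold if {\rm (a)} is replaced by ``$x\rho(x)$ is completely monotone'', and both ``neutral'' and ``weakly neutral'' are replaced by ``neutral with growth''.
\end{theorem}

\begin{remark}
The two conditions on $\rho$ define the Bondesson class and the Thorin class of generalised gamma convolutions \citep{Bondesson1992}. Theorem \ref{iff} identifies these with neutral populations and growing neutral populations. For example, $\rho(x)=x^{-1}(e^{-x}+e^{-2x}-e^{-3x})$ lies in the first class but not the second. It has $h=\one_{(0,1)}+\one_{(1/3,1/2)}$, which describes a temporary doubling in size. We do not claim that neutrality of $\PKr(\rho)$ for a single value of $r$ forces (a).
\end{remark}

Necessity rests on a constraint satisfied by every general coalescent tree. For an integer $M\ge0$, let $\mathcal C_M$ be the cone of vectors $(x_0,\dots,x_M)$ of the form
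\begin{equation}\label{cone}
x_i=\sum_{a=0}^Mc_a\,\frac{\binom ia+\binom{M-i}a}{\binom Ma},\qquad c_a\ge0 .
\end{equation}
Let $\mathcal C_M^\uparrow$ be the subcone in which $c_0\le c_1\le\dots\le c_M$. Both cones are finitely generated, hence closed.

\begin{proposition}\label{pairs}
Let $p$ be the EPPF of a weakly neutral partition. For every $M$ and every list $\bfm$ of further block sizes, possibly empty,
\[
\Big(\frac{p(i+1,\,M-i+1,\,\bfm)}{(i+1)!\,(M-i+1)!}\Big)_{0\le i\le M}\in\mathcal C_M .
\]
If the partition is neutral with growth, this vector lies in $\mathcal C_M^\uparrow$.
\end{proposition}

Every vector in $\mathcal C_M$ is symmetric and convex in $i$. Taking $M=2j-2$ and $\bfm$ empty, we see that a weakly neutral partition satisfies
\begin{equation}\label{test}
j\,p(j+1,j-1)\ge(j+1)\,p(j,j),\qquad j\ge2 .
\end{equation}
This inequality settles the case of $\PD_\alpha^{(r)}$ for each individual value of $r$.

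\begin{theorem}\label{trunc}
For every $0<\alpha<1$ and $r>0$, the EPPF of $\PD_\alpha^{(r)}$ satisfies
\[
\frac{j\,p_r(j+1,j-1)}{(j+1)\,p_r(j,j)}=1-\frac{\alpha r+o(1)}{\sqrt\pi\,j^{3/2}},\qquad j\to\infty .
\]
Hence $\PD_\alpha^{(r)}$ is not weakly neutral. In particular it does not arise from Kingman's coalescent under any history, deterministic or random.
\end{theorem}

Theorem \ref{trunc} concerns the trees of Subsection \ref{TS}. It makes no assertion about genealogies with multiple mergers, population structure or selection.

\section{Simulating Trees and Ordering Alleles by Age}\label{tree}

Theorem \ref{main} yields a scheme for generating a genealogy together with a $\PKr(\rho)$ sample. Suppose that $h$ is nonincreasing and vanishes on $[1,\infty)$, as it does for $\rho_G$.
\begin{enumerate}[\rm (i)]
\item Draw $\Gamma_r$ and replace $h$ by $\Gamma_rh$.
\item Solve \eqref{Z} on $[-1,0]$, starting from $Z_{-1}=0$.
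\item Start $n$ lines at $t=0$. As $t$ increases, merge each pair at rate $2/Z_{-t}$ and mark each line with mutations at rate $h(t)/Z_{-t}$, until one line remains.
\item Assign the age $u(t)$ to an event that occurs at $t$.
\end{enumerate}
By Theorem \ref{main}(iii) the common ancestor is reached before $\sigma$. The output is a complete dated tree. Treating each mutation as a new site gives sequence data whose haplotype counts have the law \eqref{eppfr}.

Given $Z$, let $q_t$ be the EPPF generated by lines that start at $t<\sigma$, and let $\bfe_i$ be the $i$th unit vector. Conditioning on the first event gives the usual backward recursion in a varying environment \citep{GT1994}:
\[
-Z_{-t}\frac{\rmd q_t(\bfn)}{\rmd t}=\sum_{i:n_i>1}n_i(n_i-1)q_t(\bfn-\bfe_i)+h(t)\sum_{i:n_i=1}q_t(\bfn-\bfe_i)-n\big(n-1+h(t)\big)q_t(\bfn).
\]
Theorem \ref{main} says that $\EE q_0(\bfn)=p_r(\bfn)$. This supplies a backward recursion and a time scale of the kind sought in Section 5 of \citet{GMS2024}. The total rate is $n(n-1+h(t))/Z_{-t}$, which is random and depends on time.

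The ages of the alleles also have a simple description.

\begin{proposition}\label{ages}
{\rm (i)} In the model for $\PKr(\rho)$, with $h$ the deterministic function in \eqref{rep}, the joint density of a specified partition and of the times $t_1,\dots,t_k$ of the mutations that define its blocks is
\[
\frac{r^{[k]}}{\Gamma(n)}\int_0^\infty\frac{v^{n-1}}{(1+\psi(v))^{r+k}}\prod_{i=1}^k\frac{n_i!\,h(t_i)\,t_i^{\,n_i-1}}{(1+vt_i)^{n_i+1}}\,\rmd v .
\]
{\rm (ii)} In either model of Corollary \ref{pitman}(i), given the partition, the ages of the $k$ alleles are in the same order as independent {\rm Beta}$(n_i-\alpha,\,1+\alpha)$ variables, the largest corresponding to the oldest.
\end{proposition}

\begin{remark}
The variable $v$ in (i) is the auxiliary variable $V_n$ of \citet{GMS2024}. Given $V_n$ and the partition, the times $t_i$ are independent. On putting $\alpha=0$ in (ii) we recover the size-biased age order of the Ewens model, in which allele $i$ is the oldest with probability $n_i/n$ \citep{WG1977,DT1986}.
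\end{remark}

\section{Appendix: Proofs}

Write $p_U$ for the EPPF of the allelic partition under a fixed history $U$. We give the set of histories the topology of convergence in $[0,\infty]$ at continuity points of the limit.

\begin{lemma}\label{closed}
The map $U\mapsto p_U(\bfn)$ is continuous. The class of neutral partitions is closed under mixtures and under pointwise limits of EPPFs. So is the class of partitions that are neutral with growth.
\end{lemma}

\begin{proof}
Given the shape of a tree on $n$ leaves, the law of the allelic partition is continuous in the node depths when these are finite. Truncating all depths at $D$ changes it by at most $ne^{-D/2}$, so it is continuous on $[0,\infty]^{n-1}$. The node depths of Kingman's coalescent have densities, so they are almost surely continuity points of any given history. Dominated convergence now gives the first claim.

By Helly's theorem the histories form a compact metrisable space, in which the growing ones form a closed set. The probability measures on either set therefore form a compact convex set. The two classes are the images of these sets under the continuous affine map $\lambda\mapsto\int p_U\,\lambda(\rmd U)$, so they are compact and convex, and hence closed under mixtures.
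\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the standard excursion representation of branching diffusions with immigration \citep{PY1982,Shiga1990}. For an interval $A$, put $h_A=h\one_A$. The Markov property of $Q$ and the exponential formula show that $X_s(A)$ is a Markov process with
\[
\EE\big[e^{-\lambda X_s(A)}\,\big|\,X_{s'}(A)=x\big]=\exp\Big(-\frac{\lambda x}{1+\lambda(s-s')}-\int_{s'}^s\frac{\lambda h_A(-y)}{1+\lambda(s-y)}\,\rmd y\Big),\qquad s'<s .
\]
This is the transition function of $\rmd Y_s=h_A(-s)\rmd s+\sqrt{2Y_s}\,\rmd B_s$, an equation for which pathwise uniqueness holds by the Yamada-Watanabe argument. We take continuous versions. Disjoint intervals give independent processes.

\medskip\noindent\emph{Step 1: $X_0([\sigma,\infty))=0$ almost surely.}
Suppose that family $i$ is alive at time $0$. Then $Z_s\ge e_i(s+t_i)>0$ on $(-t_i,0]$, so it suffices to show that $Z_{-t_i}>0$. Since $Q(e(t)>0)=1/t$, the Mecke formula shows that the expected number of surviving families with $Z_{-t_i}=0$ is
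\[
\int_0^\infty\frac{h(t)}{t}\,\PP(Z_{-t}=0)\,\rmd t,\qquad\text{where}\quad \PP(Z_{-t}=0)=\exp\Big(-\int_t^\infty\frac{h(y)}{y-t}\,\rmd y\Big).
\]
The last integral diverges at every Lebesgue point $t$ of $h$ with $h(t)>0$. The expected number is therefore zero.

\medskip\noindent\emph{Step 2: It\^o's formula.}
Fix a partition of $(0,\infty)$ into finitely many intervals $A_1,\dots,A_m$. Let $(\mathcal F_s)$ be the filtration generated by the processes $X_s(A_l)$ and an independent Brownian motion. We use test functions $g$ with values in $[0,1]$ that are constant on each $A_l$. For these,
\[
\rmd X_s(g)=g(-s)h(-s)\,\rmd s+\rmd M^g_s,\qquad \rmd\langle M^g,M^{g'}\rangle_s=2X_s(gg')\,\rmd s ,
\]
with continuous local martingales $M^g$. Put $\bar X=X/Z$. While $Z>0$, It\^o's formula gives
\[
\rmd\bar X_s(g)=\frac{h(-s)}{Z_s}\big(g(-s)-\bar X_s(g)\big)\rmd s+\rmd L^g_s,\qquad \rmd L^g=\frac{\rmd M^g-\bar X(g)\,\rmd M^1}{Z},
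\]
and
\begin{equation}\label{orth}
\rmd\langle L^g,L^{g'}\rangle=\frac2Z\big(\bar X(gg')-\bar X(g)\bar X(g')\big)\rmd s,\qquad \rmd\langle L^g,M^1\rangle=0 .
\end{equation}
For a list $\bfg=(g_1,\dots,g_n)$ put $F_s(\bfg)=\prod_j\bar X_s(g_j)$, the empty product being $1$. Let $\bfg^{jl}$ be the list with $g_j$ and $g_l$ replaced by their product, and let $\bfg^j$ be the list with $g_j$ deleted. Then $\rmd F_s(\bfg)=(\mathcal A_sF_s)(\bfg)\,\rmd s+\rmd L_s$, where
\[
(\mathcal A_sF)(\bfg)=\frac{2}{Z_s}\sum_{j<l}\big(F(\bfg^{jl})-F(\bfg)\big)+\frac{h(-s)}{Z_s}\sum_j\big(g_j(-s)F(\bfg^j)-F(\bfg)\big).
\]
By \eqref{orth}, the local martingale $L$ is orthogonal to $M^1$.

\medskip\noindent\emph{Step 3: conditioning on $Z$.}
This is the argument of \citet{Perkins1992}. Fix $t_0>0$, $s_0=-t_0$ and $\varepsilon>0$. Start $L$ from $0$ at time $s_0$, and stop it when $Z$ first enters $[0,\varepsilon]$. The stopped process is a bounded martingale on $[s_0,0]$, since $F$ is bounded and $h$ is integrable on $(0,t_0)$.

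Define the Brownian motion $B$ in \eqref{Z} by $\rmd B=\rmd M^1/\sqrt{2Z}$ on $\{Z>0\}$, and by the independent Brownian motion on $\{Z=0\}$. Then $\langle L,B\rangle=0$. By pathwise uniqueness, the whole path of $Z$ is measurable with respect to $\mathcal F_{s_0}$ and the increments of $B$ on $[s_0,0]$. Any bounded functional $\Phi$ of that path can thus be written as $\EE[\Phi|\mathcal F_{s_0}]+\int_{s_0}^0H\,\rmd B$. It follows that $\EE[\Phi L_s]=0$, that is, $\EE[L_s|Z]=0$.

The stopping time and the coefficients of $\mathcal A_s$ are functions of $Z$. Let $\varepsilon\downarrow0$. On the event $\{\sigma>t_0\}$, the functions $f_s(\bfg)=\EE[F_s(\bfg)|Z]$ therefore satisfy
\begin{equation}\label{ode}
f_s(\bfg)=f_{s_0}(\bfg)+\int_{s_0}^s(\mathcal A_yf_y)(\bfg)\,\rmd y,\qquad s_0\le s\le0 .
\end{equation}

\medskip\noindent\emph{Step 4: solving the system.}
Only finitely many lists can be reached from $\bfg$, so \eqref{ode} is a finite linear system with integrable coefficients. In the variable $t=-s$ it is the backward equation of the following chain. Each pair of lines merges at rate $2/Z_{-t}$, and their functions are multiplied. Each line is removed at rate $h(t)/Z_{-t}$, and then contributes the value of its function at $t$ as a factor. These are the lines of our tree, each followed as far as its first mutation. Hence, on $\{\sigma>t_0\}$,
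\begin{equation}\label{dual}
f_0(\bfg)=\EE\Big[f_{s_0}(\bfg^*)\prod_{j:\,\zeta_j\le t_0}g_j(\zeta_j)\,\Big|\,Z\Big],
\end{equation}
where $\bfg^*$ is the list carried by the lines that remain at $t_0$. This holds simultaneously for all rational $t_0$ and all step functions with rational endpoints and values.

Take $n=1$ and $g=\one_{(t_0,\infty)}$. Since $X_{s_0}$ is carried by $(t_0,\infty)$, we get
\[
\EE[\bar X_0((t_0,\infty))\,|\,Z]=e^{-u(t_0)/2}\quad\text{on }\{\sigma>t_0\}.
\]
Letting $t_0\uparrow\sigma$ and using Step 1 shows that $u(\sigma-)=\infty$. Now return to general $\bfg$. Given $Z$, the probability that some line remains at $t_0$ is at most $ne^{-u(t_0)/2}$. Letting $t_0\uparrow\sigma$ in \eqref{dual} gives
\[
\EE\Big[\prod_{j=1}^n\bar X_0(g_j)\,\Big|\,Z\Big]=\EE\Big[\prod_{j=1}^ng_j(\zeta_j)\,\Big|\,Z\Big],
\]
which proves (i).

Distinct mutations occur at distinct times, and distinct families have distinct labels. So the ties among the $\zeta_j$ give the allelic partition, while the ties in a sample from $\bar X_0$ give the $\PK(\rho)$ partition. The identity in (i) holds conditionally on $Z$, and $T=Z_0$, so it survives reweighting by $w(Z_0)$. Applying it conditionally on $\Gamma_r$ completes the proof of (ii).

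If $h$ is nonincreasing, then $u(t)-u(t')\le h(t')(\tau(t)-\tau(t'))$ for $0<t'<t<\sigma$. Thus $u(\sigma-)=\infty$ forces $\tau(\sigma-)=\infty$. Since $U'(\tau(t))=h(t)$ almost everywhere, $U$ is concave. This proves (iii).
\end{proof}

We shall use the following consequence of the strong law of \citet{Karlin1967}; see \citet{GHP2007}. If $\bar\rho$ is regularly varying at $0$ with index $-\alpha\in(-1,0)$, then the number of frequencies $J_i/T$ exceeding $x$ is asymptotic to $T^{-\alpha}\bar\rho(x)$ as $x\downarrow0$, and
\begin{equation}\label{karlin}
K_n\sim\Gamma(1-\alpha)\,T^{-\alpha}\bar\rho(1/n)\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{zeroone}
Fix a history $U$, and let $b_n\to\infty$ with $b_n=o(n)$. If $K_n/b_n$ converges almost surely to a finite limit $\ell$, then $\ell$ is almost surely constant.
\end{lemma}

\begin{proof}
If $U(0+)>0$, a positive fraction of the genes mutate before any merger, and $K_n$ grows linearly. So $U(0+)=0$. Let $\mathcal G_\tau$ be generated by Kingman's coalescent on $\mathbb N$ up to time $\tau$ and by the mutations at depth less than $U(\tau)$. Only finitely many lines remain at time $\tau$, so only finitely many alleles are defined by deeper mutations. Hence $\ell$ is $\mathcal G_\tau$-measurable, up to null sets, for every $\tau>0$.

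Let $E$ be an event determined by the allelic partition of the first $m$ genes. By the Markov property, $\PP(E|\mathcal G_\tau)$ is constant on the event that these genes have neither merged nor mutated by time $\tau$. That event has probability tending to $1$ as $\tau\downarrow0$, so $\PP(E|\mathcal G_\tau)\to\PP(E)$ in $L^1$. Therefore $\ell$ is independent of the whole allelic partition, and so of itself.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pitman}]
We have $c_\alpha\Gamma(1+\alpha)=\alpha/\Gamma(1-\alpha)$. So \eqref{rep} holds for $\rho_\alpha$ with $h(t)=c_\alpha t^{-\alpha}$, and for $\rho_G$ with $h(t)=c_\alpha(1/t-1)^\alpha\one_{\{t<1\}}$. Both functions are nonincreasing. Part (i) and the first claim of (ii) now follow from Theorem \ref{main} and the two representations of $\PD(\alpha,\theta)$ stated after \eqref{psf}.

Put $\gamma=\Gamma_{\theta/\alpha}$ in the first model and $\gamma=1$ in the second. Theorem \ref{main}(i) and \eqref{karlin} give $S=\gamma Z_0^{-\alpha}$. As $t\downarrow0$,
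\[
h(t)\sim\gamma c_\alpha t^{-\alpha},\qquad u(t)\sim\frac{2\gamma c_\alpha\,t^{1-\alpha}}{(1-\alpha)Z_0}.
\]
Eliminating $t$ gives \eqref{growth}. The second model shows that $S$ is not constant, so (iii) follows from Lemma \ref{zeroone}.

For (iv) we use Theorem 12 of \citet{GP2006}. Apart from the two trivial partitions, which correspond to $U\equiv0$ and $U\equiv\infty$, a Gibbs partition of index $0$ is a mixture of Ewens partitions. One of index $\alpha\in(0,1)$ is a mixture of the laws of $\PK(\rho_\alpha)$ conditioned on $T=y$, $y>0$. The conditional EPPF is continuous in $y$, by its explicit form in \citet{Pitman2003}. It is therefore a limit of EPPFs of partitions $\PK(\rho_\alpha,w)$. Apply Theorem \ref{main} and Lemma \ref{closed}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pairs}]
We begin with the counting argument of \citet{GL2005}. In a general coalescent tree, call a line \emph{active} if it is ancestral to a sampled gene whose most recent mutation has not yet been reached. The number of active lines decreases from $n$ to $0$ in unit steps. The step from $l$ to $l-1$ is the event at \emph{level} $l$. It is either a mutation on an active line or a merger of two active lines. Let $I\subseteq\{1,\dots,n\}$ be the set of levels at which the event is a mutation, so that $1\in I$, and let $P(I)$ be its law.

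Given the node depths, the numbers of active and inactive lines evolve without reference to the identities of the lines. So, given $I$, the line or pair involved at each level is chosen uniformly among the active lines, independently over levels. A specified sequence of choices has conditional probability $\prod_{l\in I}l^{-1}\prod_{l\notin I}\binom l2^{-1}$.

Fix a partition with block sizes $\bfn$. Record a realisation of it as a word $\omega=(\omega_1,\dots,\omega_n)$, where $\omega_l$ is the block involved at level $l$. The letter $i$ occurs $n_i$ times, and $I$ is the set $I(\omega)$ of positions at which letters first occur. Each such word corresponds to $\prod_i\prod_{j=2}^{n_i}\binom j2=2^{k-n}\prod_in_i!(n_i-1)!$ sequences of choices. Hence
\begin{equation}\label{words}
p(\bfn)=\prod_{i=1}^kn_i!\,(n_i-1)!\,\sum_\omega c(I(\omega)),\qquad c(I)=\frac{P(I)}{n!\prod_{l\notin I}(l-1)}\ge0 .
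\end{equation}

Now let $\bfn=(i+1,j+1,\bfm)$ with $i+j=M$. Fix the positions of all the letters other than $1$ and $2$, and let $I_0$ be the set of their first occurrences. Denote the remaining positions by $l_1<\dots<l_{M+2}$. There are $\binom{M-a}{j}$ ways to fill these so that letter $1$ comes first and letter $2$ first occurs at $l_{a+2}$. With the roles of the letters exchanged there are $\binom{M-a}{i}$ ways. In both cases $I(\omega)=I_0\cup\{l_1,l_{a+2}\}$. Since
\[
i!\,j!\binom{M-a}{j}=M!\,\binom ia\Big/\binom Ma ,
\]
the contribution to $p(\bfn)/((i+1)!(j+1)!)$ has the form \eqref{cone}, with $c_a$ proportional to $c(I_0\cup\{l_1,l_{a+2}\})$. The constant of proportionality depends on neither $a$ nor $i$. Summing over the positions of the other letters proves the first claim.

For the second claim, suppose first that $U$ is deterministic, finite and concave, with $U(0+)=0$. On the time scale of Kingman's coalescent, $l$ active lines undergo mutations at total rate $lU'(\tau)/2$ and mergers at total rate $l(l-1)/2$. Integrating over the times $0=\tau_{n+1}<\tau_n<\dots<\tau_2$ of the events at levels $n,\dots,2$ gives
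\[
c(I)=2^{1-n}\int\prod_{l\in I\setminus\{1\}}U'(\tau_l)\,\exp\Big(-\sum_{l=2}^n\frac l2\int_{\tau_{l+1}}^{\tau_l}\big(l-1+U'(y)\big)\rmd y\Big)\rmd\tau_2\cdots\rmd\tau_n .
\]
The exponential factor does not depend on $I$, and $U'(\tau_l)$ is nondecreasing in $l$. So $c(I_0\cup\{l_1,l_{a+2}\})$ is nondecreasing in $a$, and the vector lies in $\mathcal C_M^\uparrow$. Any growing history is the limit, as $m\to\infty$, of the histories $\min(U(\tau),m\tau)$, which are of the kind just treated. By Lemma \ref{closed}, and because $\mathcal C_M^\uparrow$ is closed and convex, the conclusion extends to every random growing history.
\end{proof}

The next lemma is the key to the converse. For $v>0$ and $d\ge0$ put
\[
a_d(v)=\frac{v^{d+1}\pi_{d+1}(v)}{(d+1)!},\qquad\text{so that}\qquad\sum_{d\ge0}a_d(v)=\psi(v).
\]

\begin{lemma}\label{moments}
Suppose that for some $v>0$ and every $M$, the vector $(a_i(v)a_{M-i}(v))_{0\le i\le M}$ lies in $\mathcal C_M$. Then $\rho$ is completely monotone. If these vectors all lie in $\mathcal C_M^\uparrow$, then $x\rho(x)$ is completely monotone.
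\end{lemma}

\begin{proof}
Replacing $\rho(x)$ by $\rho(x/v)/v$, we may assume that $v=1$. Write $A_d=a_d(1)>0$. Symmetry and convexity of the vectors in $\mathcal C_{2j}$ give $A_{j-1}A_{j+1}\ge A_j^2$. The ratios $A_{j+1}/A_j$ therefore increase to a limit $R>0$, and $R\le1$ because $\sum_dA_d<\infty$.

For each $M\ge1$ choose a representation \eqref{cone} of $x_i=A_iA_{M-i}$. Since $x_0=c_0+\sum_{a=0}^Mc_a$, the measure
\[
\mu_M=\frac1{x_0}\Big(c_0\delta_1+\sum_{a=0}^Mc_a\delta_{1-a/M}\Big)
\]
is a probability measure on $[0,1]$. Fix $d$ and let $M\to\infty$. Uniformly in $0\le a\le M$,
\[
\binom{M-d}{a}\Big/\binom Ma=\prod_{m=0}^{d-1}\frac{M-a-m}{M-m}=\Big(1-\frac aM\Big)^d+O(1/M).
\]
The ratio $\binom da/\binom Ma$ equals $1$ for $a=0$, and is at most $d/M$ for $a\ge1$. Consequently
\[
\frac{A_dA_{M-d}}{A_0A_M}=\int y^d\,\mu_M(\rmd y)+O(1/M).
\]
The left side tends to $A_d/(A_0R^d)$. Take a weak limit point of $(\mu_M)$, multiply it by $A_0$, and map it forward by $y\mapsto Ry$. This yields a finite measure $\mu$ on $[0,1]$ with
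\begin{equation}\label{haus}
A_d=\int y^d\,\mu(\rmd y),\qquad d\ge0 .
\end{equation}
Since $A_d\to0$, we have $\mu\{1\}=0$.

Now $(d+1)!\,y^d=\int_0^\infty x^{d}\cdot xy^{-2}e^{-x/y}\,\rmd x$ for $y>0$. So \eqref{haus} says that the finite measures
\[
xe^{-x}\rho(x)\,\rmd x\qquad\text{and}\qquad\mu\{0\}\delta_0+\Big(\int_{(0,1)}xy^{-2}e^{-x/y}\mu(\rmd y)\Big)\rmd x
\]
have the same moments. Their $d$th moment is at most $A_0(d+1)!$, so they have an exponential moment and must coincide. Therefore, for almost every $x$,
\begin{equation}\label{recover}
\rho(x)=\int_{(0,1)}y^{-2}e^{-x(1-y)/y}\,\mu(\rmd y),
\end{equation}
and the right side is completely monotone.

Suppose that the $c_a$ can be chosen nondecreasing. Then the extra mass $c_0/x_0$ at $1$ is at most $1/(M+2)$ and may be discarded. Spread each remaining atom, located at $y$ say, uniformly over $[y,y+1/M)$. This does not affect the limit points, and it produces a measure whose distribution function is concave on $[0,\infty)$. Concavity passes to the limit and is preserved by scaling, so $\mu$ has a nonincreasing density $\varphi$ on $(0,1)$. The substitution $t=y/(1-y)$, for which $t^{-2}\rmd t=y^{-2}\rmd y$, turns \eqref{recover} into \eqref{rep} with $h(t)=\varphi(t/(1+t))$. This $h$ is nonincreasing, so $x\rho(x)$ is completely monotone.
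\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
\emph{(a) implies (b) and (c).} In part (ii) this is Theorem \ref{main}. In part (i), Bernstein's theorem and \eqref{levy} give $\rho(x)=\int t^{-2}e^{-x/t}H(\rmd t)$ for a measure $H$ on $(0,\infty)$, which need not have a density. Multiply the points $J_i$ by independent copies of a variable $W$ that is uniform on $[1,1+\varepsilon]$. The new points form a Poisson process with intensity
\[
\rho_\varepsilon(x)=\EE\int(Wt)^{-2}e^{-x/(Wt)}\,W H(\rmd t).
\]
This has the form \eqref{rep}, because $Wt$ has a density. So Theorem \ref{main} applies to $\rho_\varepsilon$. As $\varepsilon\downarrow0$, the total mass converges and the frequencies converge in $\ell^1$, almost surely. By Lemma \ref{closed}, $\PKr(\rho)$ is neutral, and so is $\PK(\rho,w)$ for bounded continuous $w$. A general $w$ is an $L^1$ limit of these, with respect to the law of $T$, and Lemma \ref{closed} applies again.

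Clearly (b) implies (d), and (c) implies (e) and (f). In the rest of the proof, read $\mathcal C_M^\uparrow$ for $\mathcal C_M$ in part (ii).

\medskip\noindent\emph{(e) implies (a).} Fix $M$, and take $w(T)\propto T^{M+2}e^{-T}$. By \eqref{eppfw}, $p(n_1,n_2)$ is proportional to $\pi_{n_1}(1)\pi_{n_2}(1)$ when $n_1+n_2=M+2$. Proposition \ref{pairs} gives $(a_i(1)a_{M-i}(1))_i\in\mathcal C_M$, and Lemma \ref{moments} applies.

\medskip\noindent\emph{(d) implies (a).} Here we use a large number of further alleles to fix the value of $v$. Let $r\ge2$ belong to the given set, and let $k=\lfloor r\rfloor-1$. Apply Proposition \ref{pairs} to $p_r$ with $\bfm=(m_1,\dots,m_k)$, so that $n=M+2+\sum_lm_l$. Multiply by $\Gamma(n)/(r^{[k+2]}\prod_lm_l!)$, which does not depend on $i$, and sum over all $m_1,\dots,m_k\ge1$. By \eqref{eppfr} and $\sum_da_d=\psi$, the vector with entries
\[
x_i^{(r)}=\int_0^\infty\Big[\frac{\psi(v)}{(1+\psi(v))^2}\Big]^k\,\frac{a_i(v)a_{M-i}(v)}{(1+\psi(v))^{r-k+2}}\,\frac{\rmd v}{v}
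\]
lies in $\mathcal C_M$. We have $1\le r-k<2$. The part of the integrand after the square bracket is therefore bounded by its value at $r-k=1$, whose integral is a multiple of $p_1(i+1,M-i+1)$ and so is finite. It is also bounded below on compact subsets of $(0,\infty)$, uniformly in $r$.

The function $\psi$ increases strictly and continuously from $0$ to $\infty$. So the square bracket has a unique maximum, at the point $v_0$ where $\psi(v_0)=1$, and its supremum outside any neighbourhood of $v_0$ is strictly smaller. As $r\to\infty$ the integrals concentrate at $v_0$, and
\[
\frac{x_i^{(r)}}{x_0^{(r)}}\longrightarrow\frac{a_i(v_0)a_{M-i}(v_0)}{a_0(v_0)a_M(v_0)} .
\]
The cone is closed and $v_0$ does not depend on $M$, so Lemma \ref{moments} applies with $v=v_0$.

\medskip\noindent\emph{(f) implies (c).} Suppose that a random history $U$ produces $\PK(\rho)$. By \eqref{karlin}, $T$ is almost surely a function of $\lim_nK_n/\bar\rho(1/n)$, so it can be defined from the allelic partition. Lemma \ref{zeroone}, applied conditionally on $U$, shows that $T$ is almost surely a function of $U$. Reweighting the law of $U$ by $w(T)$ then produces $\PK(\rho,w)$, and it preserves the growth property.
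\end{proof}

\begin{proof}[Proof of Theorem \ref{trunc}]
Let $F_a$ and $g_a$ be the distribution function and density of the Gamma$(a,1)$ law. For $\rho=\rho_R$,
\[
\pi_m(v)=\alpha v^{\alpha-m}\Gamma(m-\alpha)F_{m-\alpha}(v),\qquad 1+\psi(v)=\Gamma(1-\alpha)v^\alpha+\int_1^\infty\alpha x^{-1-\alpha}e^{-vx}\,\rmd x .
\]
Put $\kappa(v)=v^{2\alpha-1}(1+\psi(v))^{-r-2}$ and $C=\Gamma(1-\alpha)^{-r-2}$. Then $\kappa(v)\le Cv^{-1-\alpha r}$ for all $v$, and the two sides are asymptotically equal as $v\to\infty$. Also $|\kappa'(v)|\le(r+3)\kappa(v)/v$, because $v\psi'(v)\le\psi(v)$. With $a=j-\alpha$, formula \eqref{eppfr} gives
\begin{equation}\label{ratio}
\frac{j\,p_r(j+1,j-1)}{(j+1)\,p_r(j,j)}=\frac{ja}{(j+1)(a-1)}\Big(1-\frac{D_a}{E_a}\Big),
\end{equation}
where
\[
E_a=\int_0^\infty\kappa F_a^2\,\rmd v,\qquad D_a=\int_0^\infty\kappa\,(F_a^2-F_{a+1}F_{a-1})\,\rmd v .
\]
The first factor on the right of \eqref{ratio} is $1+O(j^{-2})$.

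In the estimates that follow we use the fact that $\Gamma_a/a\to1$ in probability, with each fixed negative moment bounded for large $a$. Since $F_a^2$ is the distribution function of the larger of two independent copies of $\Gamma_a$,
\[
E_a\sim Ca^{-\alpha r}/(\alpha r).
\]
Next, $F_{a+1}=F_a-g_{a+1}$, $F_{a-1}=F_a+g_a$ and $g_{a+1}'=g_a-g_{a+1}$. Hence $F_a^2-F_{a+1}F_{a-1}=g_ag_{a+1}-F_ag_{a+1}'$. For large $a$, integration by parts gives
\[
D_a=2\int_0^\infty\kappa\,g_ag_{a+1}\,\rmd v+\int_0^\infty\kappa'F_a\,g_{a+1}\,\rmd v .
\]
The second integral is $O(a^{-2-\alpha r})$. The function $g_ag_{a+1}$ is the density of $\Gamma_{2a}/2$ multiplied by
\[
\frac{\Gamma(2a)}{4^a\,\Gamma(a)\Gamma(a+1)}\sim\frac1{2\sqrt{\pi a}} .
\]
Therefore $D_a\sim Ca^{-3/2-\alpha r}/\sqrt\pi$, and $D_a/E_a\sim\alpha r\,a^{-3/2}/\sqrt\pi$. Substituting in \eqref{ratio} gives the stated expansion, which violates \eqref{test} for all large $j$.
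\end{proof}

\begin{proof}[Proof of Proposition \ref{ages}]
By Theorem \ref{main}(i) we may work with a sample from $X_0/Z_0$. The Mecke formula gives the joint density of the partition, and of the masses $x_i$ and labels $t_i$ of the sampled atoms, as
\begin{equation}\label{joint}
\phi(|x|)\prod_{i=1}^kx_i^{n_i}\,t_i^{-2}e^{-x_i/t_i}h(t_i).
\end{equation}
Here $h$ is the deterministic function in \eqref{rep}. In the negative binomial model $\phi(y)=\EE[\Gamma_r^k(T+y)^{-n}]$, and in the reweighted model $\phi(y)=\EE[w(T+y)(T+y)^{-n}]$. In the first case,
\[
\phi(y)=\frac{r^{[k]}}{\Gamma(n)}\int_0^\infty v^{n-1}e^{-vy}(1+\psi(v))^{-r-k}\,\rmd v ,
\]
and integrating out the $x_i$ proves (i).

For (ii), put $b_i=1/t_i-1$ in the first model of Corollary \ref{pitman}(i) and $b_i=1/t_i$ in the second. In the variables $x_i$ and $y_i=b_ix_i$, the density \eqref{joint} becomes
\[
\tilde\phi(|x|)\prod_{i=1}^kx_i^{n_i-1-\alpha}\,y_i^\alpha e^{-y_i}
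\]
for some function $\tilde\phi$. So the $y_i$ are independent Gamma$(1+\alpha)$ variables, independent of $x$, and $x/|x|$ is Dirichlet$(n_1-\alpha,\dots,n_k-\alpha)$. The age $u(t_i)$ is a strictly increasing function of $1/b_i=x_i/y_i$, the same for all $i$. The ages are thus ordered in the same way as the ratios $G_i/(G_i+y_i)$, where the $G_i$ are independent Gamma$(n_i-\alpha)$ variables. These ratios are independent and have the stated beta laws.
\end{proof}

\end{document}
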